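# Nearly Tight Oracle Bounds for Block Coordinate Methods on Kernel Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Large scale kernel solvers generate $b$ columns of an $n\times n$ positive definite matrix, multiply by them or solve on their diagonal block, and discard them. We determine how many such queries an arbitrary randomized, adaptive method needs. For matrices $A\succeq I$ whose $k$-th largest eigenvalue is at most $s_k$, the answer is $\sum_{k>b}\min\{1,\sqrt{s_k}/b\}$, up to polylogarithmic factors in the count and in the cutoff of the sum. This assumes that $b$ is at least polylogarithmic and that every $s_k$ exceeds an absolute constant. On kernels with polynomial spectral decay and weak regularization, the upper bound improves polynomially on known rates for accelerated block coordinate descent.

We then allow arbitrary linear measurements of each block. At a large condition number $\kappa$, a method that takes at most $L$ measurements, where $n\le L\le cn^2/\kappa^5$, and uses blocks of at most $cn$ columns must run for $\Omega(\sqrt\kappa)$ epochs.

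## 1 Introduction

A kernel matrix on two million points occupies tens of terabytes. Tu, Roelofs, Venkataraman and Recht [TRVR16] showed that block coordinate descent can solve systems of this size by regenerating a block of columns whenever it is needed. Their convergence rate showed no benefit from solving each block exactly, and they closed by asking what exact solves and acceleration can achieve.

Later work gave better rates for particular algorithms [TVW+17, DNRY25]. It left open how far any method built on this primitive can go. Such a method may choose overlapping blocks greedily, use any form of momentum, or build a preconditioner as it runs. The lower bounds for coordinate descent that we know of exclude most of these options by assumption.

This paper answers the question in an oracle model that permits all of them, and proves three results.

First, we show that a method making at most $cn$ block products and exact block solves, on blocks of at most $cn$ columns, needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ epochs. The bound holds for every condition number $\kappa$ between a large constant and $n^2$.

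Second, we give a multilevel method that takes about $b^{-1}\sum_{k>b}\sqrt{\sigma_k/\sigma_n}$ iterations on a matrix with eigenvalues $\sigma_k$. Together, the two results yield the formula in the abstract for every prescribed bound on the spectrum. For kernels with eigenvalue decay $k^{-2\beta}$, $\beta\ge1$, the gain over the known accelerated rate is a factor of up to $\sqrt{n/b}$.

Third, we remove the restriction to products and solves. A method may take any linear measurements of the current block, choosing each one after seeing the last. It still needs $\Omega(\sqrt\kappa)$ epochs if its total measurement budget lies between $n$ and $cn^2/\kappa^5$. The same proof gives a bound of $\Omega(n^2\sqrt\kappa)$ kernel evaluations for methods that plan their order of evaluation in advance. This exceeds the size of the matrix and matches the condition number dependence of conjugate gradients.

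## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The eigenvalues of $A\succeq0$ are $\sigma_1(A)\ge\dots\ge\sigma_n(A)$. For $S\subseteq[n]$, $A_{:S}$ is the column block and $A_{SS}$ is the diagonal block.

With $x_*=A^{-1}y$ and $\|x\|_A^2=x^\top Ax$, an *$\epsilon$-solution* is a vector $\hat x$ with $\|\hat x-x_*\|_A\le\epsilon\|x_*\|_A$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides factors polylogarithmic in $n$, the condition number bound and $1/\epsilon$. Arithmetic is exact.

### 2.1 Kernel systems and block methods

Kernel ridge regression solves $Ax=y$ with $A=K+n\lambda I$. We treat $y$ as known and $A\succ0$ as unknown.

In each iteration, a *block method* picks a set $S$ with $|S|\le b$, generates $A_{:S}$, makes one or more queries about it, and discards it. Every choice may be randomized and may depend arbitrarily on earlier answers. Other computation is free. The *column cost* is the sum of $|S|$ over all iterations, and an *epoch* is $n$ columns. We consider two kinds of query.

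- A **vector query** returns one of $A_{:S}u$, $\;A_{:S}^\top x$ or $(A_{SS}+D)^{-1}w$. The method chooses the vector and the diagonal matrix $D\succeq0$.
- A **linear measurement** returns the number $\langle Q,A_{:S}\rangle$ for a chosen $Q\in\mathbb R^{n\times|S|}$.

The full kernel solver of [TRVR16] makes two vector queries per iteration. Some limit on queries is necessary for a lower bound, because $n$ vector queries or $n^2$ measurements recover $A$ in one epoch. Our budgets count all answers ever received, so they are more restrictive than a limit on peak memory.

### 2.2 Related work

Lower bounds for coordinate descent have been proved under span assumptions [LS13, HFY18] and for oblivious methods [AS16]. For unrestricted randomized methods, bounds on the number of full matrix-vector products appear in [Sim18, BHSW20, DEM26, Sha26]. Applied to block methods, these lose a factor of $n/b$, and they do not cover exact solves.

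Our first lower bound starts from an observation of Braverman et al. [BHSW20]: after adaptive products, a Schur complement of a Wishart matrix is again Wishart. Solves destroy this property, and we compute what replaces it.

Kacham and Woodruff [KW23] prove nearly logarithmic lower bounds on rounds of linear measurements for matrix recovery. Kernel query bounds such as [CMS15] concern distinct entries, so they cannot exceed $n^2$. Our second lower bound reveals measurements in continuous time, in the spirit of stochastic localization [Eld13].

The closest algorithm is that of Dereziński and Sidford [DS25], from whom we take the idea of recursing through smaller, more heavily regularized systems. They obtain time $\widetilde O(n^2)$ for a stored matrix whose ratios $\sigma_k/\sigma_n$ have a bounded $p$-th power mean for some $p>1/4$. Our version runs on block queries, and the depth of its recursion costs only polylogarithmic factors. It also uses ridge leverage scores [AM15], polynomial multilevel cycles [AV89], and score estimation along a decreasing ridge [KLM+14].

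## 3 Algorithms

Suppose that $\mu I\preceq A\preceq\kappa\mu I$, with $\mu$ and $\kappa$ known. Put
$$\ell=\lceil\log_2(4n\kappa)\rceil,\qquad \rho=1+1/\ell,\qquad \gamma_j=4^j\mu .$$
The ridge leverage scores are $\tau_i(\gamma)=(A(A+\gamma I)^{-1})_{ii}$. Algorithm 1 takes estimates $\tau_i(\gamma_j)\le\tilde\tau_{ij}\le C\tau_i(\gamma_j)$, for $1\le j\le\ell$, that are nonincreasing in $j$. Appendix A computes them with block queries.

> **Algorithm 1: Multilevel block method**
>
> 1. Draw independent uniform $u_1,\dots,u_n\in[0,1]$. Set $p_{i0}=1$ and $p_{ij}=\min\{1,C_1\ell^3\tilde\tau_{ij}\}$.
> 2. Set $S_j=\{i:u_i\le p_{ij}\}$, $\;D_j=\operatorname{diag}(\mathbf 1\{i\in S_j\}/p_{ij})$ and $N_j=(1-\frac1{3\ell})^{-1}(D_jA+\gamma_jI)$.
> 3. Let $J$ be the first level with $|S_J|\le b$. Set $Z_J=N_J^{-1}$ and $q_J=\rho$.
> 4. For $j=J-1,\dots,0$, set $a_j=1/(4\rho q_{j+1})$, $\;q_j=\rho(1+a_j)^2/(4a_j)$ and
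> $$Z_j=\frac{4}{\rho(1+a_j)^2}\Big((1+a_j)Z_{j+1}-\rho^{-1}Z_{j+1}N_jZ_{j+1}\Big).$$
> 5. Starting from $x=0$, repeat $x\gets x+Z_0(y-Ax)$.

**Computation overheads.** The matrices $N_j$ and $Z_j$ are never formed. The sets $S_j$ are nested, so $Z_j\alpha$ is a known multiple of $\alpha$ plus a vector supported on $S_j$. A call at level $j<J$ receives $(A\alpha)_{S_j}$ and computes that vector with two products by $A_{S_jS_j}$ and two calls at level $j+1$.

At the last level, with $S=S_J$, one exact block solve suffices:
$$(D_JA+\gamma_JI)^{-1}\alpha=(\alpha-\zeta)/\gamma_J,\qquad \zeta_S=\big(A_{SS}+\gamma_J(D_J)_{SS}^{-1}\big)^{-1}(A\alpha)_S,\qquad \zeta_{S^c}=0 .$$

## 4 Optimization rates

This section states the results. The proofs are in the appendices.

**Known convergence rates.** The analysis of [TRVR16] gives $\widetilde O(\kappa+\frac{n}{b\mu}\max_iA_{ii})$ iterations. After Hadamard preprocessing, the accelerated method of [DNRY25] takes
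$$\widetilde O\Big(\frac1b\Big(n\sum_{k>b'}\sigma_k(A)/\mu\Big)^{1/2}\Big)\tag{1}$$
iterations, where $b'$ is smaller than $b$ by a polylogarithmic factor.

### 4.1 Tight rates for vector queries

**Theorem 4.1.** *Let $\mu I\preceq A\preceq\kappa\mu I$ with $\mu,\kappa$ known, and let $C_0\ell^3\le b\le n$ for a large absolute constant $C_0$. Put*
$$b'=\lfloor b/(C_0\ell^3)\rfloor,\qquad V_p=\sum_{k>b'}k^p\sqrt{\sigma_k(A)/\mu}.$$
*With probability at least $1-1/n$, a block method finds an $\epsilon$-solution in $\widetilde O(V_0/b)$ iterations of one vector query each, including score estimation. It can also be implemented with $\widetilde O(V_1)$ entry evaluations, $\widetilde O(V_0+b^2)$ linear measurements and $\widetilde O(n+b^2)$ memory.*

By Cauchy–Schwarz, $V_0/b$ never exceeds the expression in (1) with the same cutoff. The next theorem limits any further improvement.

**Theorem 4.2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa_0\le\kappa\le n^2$, $1\le b\le cn$ and $0<\epsilon\le1/2$. Suppose that a block method makes at most $cn$ vector queries and, for every $y$ and every $I\preceq A\preceq\kappa I$, returns an $\epsilon$-solution with probability at least $1/2$. Then its worst-case column cost is at least*
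$$c\,n\sqrt\kappa\,\log(1/\epsilon).$$

The proof cuts the run into rounds that each touch a small constant fraction of the columns. On a nearly square Wishart matrix, even complete knowledge of those columns typically reduces the error by only a fraction $O(1/\sqrt\kappa)$. Each earlier solve multiplies the posterior density by the determinant of its block. We show that $cn$ such factors are too weak to change the conclusion.

**Corollary 4.3.** *Fix $s_1\ge\dots\ge s_n\ge\kappa_0$, and let $b,b'$ be as in Theorem 4.1 with $\kappa=s_1$. Let $T$ be the least number of vector queries with which a block method finds a $\frac12$-solution, with probability at least $1/2$, whenever $A\succeq I$ and $\sigma_k(A)\le s_k$ for all $k$. Then*
$$\frac{c}{\log n}\,\Phi(Cb)\;\le\;T\;\le\;\widetilde O\big(\Phi(b'/2)\big),\qquad\text{where }\ \Phi(t)=\sum_{k>t}\min\Big\{1,\frac{\sqrt{s_k}}{b}\Big\}.$$

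In words, the exact solve removes roughly the top $b$ eigenvalues. Each remaining eigenvalue costs $\sqrt{s_k}/b$ queries, or one query if that is cheaper.

### 4.2 Arbitrary linear measurements

We now allow measurements $\langle Q,A\rangle$ with any symmetric $Q$, grouped into *rounds*. Set $\delta=10^{-8}$. At the start of a round, the method names a list of at most $e^{\delta n}$ subspaces of symmetric matrices, each of dimension at most $\delta n^2$. It then measures adaptively. The only requirement is that, when the round ends, some listed subspace contains all the matrices $Q$ used in the round.

A *scheduled method* is one example. It evaluates entries of $A$ in batches and takes adaptive linear measurements supported on the current batch. Its sequence of batches is planned in advance, and a *revision* replaces the rest of the plan.

**Theorem 4.4.** *There are absolute constants $c,c',\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\le L\le cn^2/\kappa^5$. Suppose that a randomized method takes at most $L$ linear measurements and, for every $y$ and every $I\preceq A\preceq\kappa I$, achieves $\|\hat x-x_*\|\le\|x_*\|/2$ with probability at least $1/2$. Then it needs at least $c\sqrt\kappa$ rounds in the worst case. In particular:*

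*(a) A block method with $b\le c'n$ has worst-case column cost at least $c'n\sqrt\kappa$.*

*(b) A scheduled method with batches of at most $c'n^2$ entries and at most $c'\sqrt\kappa$ revisions makes at least $c'n^2\sqrt\kappa$ entry evaluations in the worst case.*

General measurements leave no useful Schur complement. Instead, we follow the posterior mean of $x_*$ for a shifted Gaussian matrix. It is close to the solution of a linear stochastic differential equation. An energy inequality for that equation shows that its squared norm grows by $O(1)$ per round, while success requires squared norm $\Omega(\sqrt\kappa)$.

### 4.3 Rates for kernel optimization

Fix $\beta>1/2$. Let $\mathcal K_\beta$ be the set of $K\succeq0$ with $K_{ii}\le2$ and $\sigma_k(K)\le nk^{-2\beta}$. This is the polynomial decay setting of [TRVR16], with the decay imposed as an upper bound. In this subsection, hidden constants and logarithmic exponents may depend on $\beta$.

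**Corollary 4.5.** *Let $A=K+n\lambda I$ with $K\in\mathcal K_\beta$ and $0<\lambda\le1$. Let $C_0\ell^3\le b\le cn$, where $\kappa=1+1/\lambda$. Define*
$$T_\beta=\begin{cases}\min\{b^{-\beta}\lambda^{-1/2},\ (b^2\lambda)^{-1/(2\beta)},\ n\},&\beta\ge1,\\[2pt] \min\{n^{1-\beta}b^{-1}\lambda^{-1/2},\ n\},&\beta<1.\end{cases}$$
*Then $\widetilde O(n/b+T_\beta)$ vector queries suffice for a $\frac12$-solution. If $T_\beta\ge C_\beta\,n/b$, then $\Omega(T_\beta)$ are necessary in the worst case.*

| Analysis | $\beta\ge1$ | $1/2<\beta<1$ |
|---|---|---|
| [TRVR16] | $\lambda^{-1}$ | $\lambda^{-1}$ |
| [DNRY25] | $(n/b)^{1/2}\,b^{-\beta}\lambda^{-1/2}$ | $(n/b)^{1/2}\,b^{-\beta}\lambda^{-1/2}$ |
| Theorem 4.1 | $b^{-\beta}\lambda^{-1/2}$ | $(n/b)^{1-\beta}\,b^{-\beta}\lambda^{-1/2}$ |

*Table 1: Iteration bounds on $\mathcal K_\beta$, omitting logarithmic factors and an additive $n/b$. As a query count, the last row is tight when it lies between $C_\beta n/b$ and $b$ (left), or between $C_\beta n/b$ and $n$ (right).*

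For $\lambda\ge1/n$, which includes the statistical choices in [TRVR16], polylogarithmically many epochs suffice. The lower bounds concern weaker regularization. When the ridge is at the level of the smallest eigenvalue bound, two sharp thresholds appear.

**Corollary 4.6.** *Let $\lambda=n^{-2\beta}$ and $K\in\mathcal K_\beta$, and require the accuracy of Theorem 4.4. Fix $0<\theta<2/3$.*

*(a) Consider block methods with $b\le n^{1-\theta}$ and at most $n^{2-\theta}$ linear measurements. They can succeed in $\widetilde O(1)$ epochs if $\beta\le1$, and need $n^{\Omega(1)}$ epochs if $\beta>1$.*

*(b) Consider scheduled methods with polylogarithmically many revisions, whose batch size and number of measurements are at most $n^{2-\theta}$. They can succeed with $\widetilde O(n^2)$ kernel evaluations if $\beta\le2$, and need $n^{2+\Omega(1)}$ if $\beta>2$.*

The threshold $\beta=2$ corresponds to the exponent $p=1/(2\beta)=1/4$ of [DS25]. That exponent therefore cannot be lowered by the methods of part (b).

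## 5 Conclusion

For methods that multiply by column blocks and solve on them, the query complexity is governed by the square roots of the eigenvalues beyond roughly the first $b$. This answers both theoretical questions of [TRVR16] within the oracle model, up to polylogarithmic factors.

Some limitations remain. The lower bounds do not cover general nonlinear summaries of a block, and Theorem 4.4(b) does not cover a fully adaptive choice of individual entries. We have not optimized the factor $\kappa^5$. We have also not studied Algorithm 1 in finite precision or in experiments.

## A Proof of Theorem 4.1

We first assume that score estimates are given. Write $\hat M=A^{1/2}MA^{-1/2}$.

**Sampling.** We use the matrix Chernoff bound [Tro12]. A sum of independent positive semidefinite $n\times n$ matrices, with total mean $I$ and summands of norm at most $r$, lies between $(1-t)I$ and $(1+t)I$ except with probability $2ne^{-t^2/(3r)}$, for $0<t\le1$.

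Apply this to $A^{1/2}D_jA^{1/2}+\gamma_jI$, multiplied on both sides by $(A+\gamma_jI)^{-1/2}$. Each random summand has norm $\tau_i(\gamma_j)/p_{ij}\le1/(C_1\ell^3)$ or zero, and deterministic summands can be subdivided. Together with the scalar Chernoff bound, this gives, for all $j\le\ell$,
$$A+\gamma_jI\preceq\hat N_j\preceq\rho(A+\gamma_jI),\qquad |S_j|\le C_2\ell^3\Big(1+\sum_k\frac{\sigma_k}{\sigma_k+\gamma_j}\Big).\tag{2}$$
For large $C_1$ and $C_2$, the failure probability is at most $e^{-10\ell}$. Take $C_0=4C_2$. The sum in (2) is at most $1$ when $j=\ell$, so $J\le\ell$.

**Convergence.** We claim that $\hat Z_j$ is symmetric and that
$$q_j^{-1}(A+\gamma_jI)^{-1}\preceq\hat Z_j\preceq(A+\gamma_jI)^{-1}.\tag{3}$$
For $j=J$ this follows from (2). If it holds at $j+1$, then $a_j\hat N_j^{-1}\preceq\hat Z_{j+1}/\rho\preceq\hat N_j^{-1}$. The polynomial $4t(1+a_j-t)/(1+a_j)^2$ maps $[a_j,1]$ into $[4a_j/(1+a_j)^2,1]$. Applying it to $\hat N_j^{1/2}\hat Z_{j+1}\hat N_j^{1/2}/\rho$ and using (2) proves (3).

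Moreover, $q_j\le\rho^2q_{j+1}+\rho$, so $q_0=O(\ell)$.

Now let $B$ be symmetric, commute with $A$, and satisfy $A/2\preceq B\preceq A$. Then $B^{1/2}\hat Z_0B^{1/2}$ has spectrum in $[1/(4q_0),1]$. Hence the iteration $x\gets x+Z_0(y-Bx)$ contracts the error by $1-1/(4q_0)$ in the norm $\|(AB)^{1/2}\cdot\|$. It solves a system in $B$ to accuracy $\epsilon$ in $O(\ell\log(2\kappa/\epsilon))$ steps.

**Cost.** Put $t_{kj}=\sigma_k/(\sigma_k+\gamma_j)$. For $j<J$ we have $|S_j|>b\ge2C_2\ell^3(1+b')$, so (2) gives
$$|S_j|\le2C_2\ell^3\sum_{k>b'}t_{kj}.$$
Splitting the sum at $\gamma_j\approx\sigma_k$ shows that $\sum_j2^jt_{kj}\le C\sqrt{\sigma_k/\mu}$. Since $t_{kj}\le1$, we also have $(\sum_{k>b'}t_{kj})^2\le2\sum_{k>b'}kt_{kj}$. Therefore
$$\sum_{j<J}2^j|S_j|=\widetilde O(V_0),\qquad\sum_{j<J}2^j|S_j|^2=\widetilde O(V_1).$$

Each application of $Z_0$ calls level $j$ exactly $2^j$ times. A product with $A_{S_jS_j}$ takes $\lceil|S_j|/b\rceil$ vector queries, or $|S_j|$ measurements on $|S_j|^2$ entries. There are as many solves as there are products at level $J-1$, or one solve if $J=0$. In the measurement model, we read $A_{S_JS_J}$ once and store it. Finally, $V_0\ge n/2$ and $V_1\ge n^2/4$ cover the products with $A$ itself.

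**Score estimation.** Let $\mu_s=2^s\mu$ and $A_s=A+\mu_sI$. We build the cycle for the pair $(A_s,\mu_s)$ successively for $s=\lceil\log_2\kappa\rceil,\dots,0$. Since $\sigma_k(A_s)/\mu_s\le2\sigma_k(A)/\mu$, the analysis above applies to each pair with the same $\ell$. The cycle for $A_s$ also solves systems in $A_{s-1}$, and the cycle for $A_0$ solves systems in $A$.

At the first stage, $\mu_sI\preceq A_s\preceq2\mu_sI$, so the scores are known up to constants. At a later stage $s$, we can already solve in every $A_t$ with $t\ge s$. For this we use an earlier cycle, or Richardson iteration if $\mu_t\ge\kappa\mu$.

For $x\ge\mu_s$ and $\gamma=4^j\mu_s$, summing geometric series gives
$$\frac{x}{x+\gamma}\asymp\sum_{t=s}^{s+2j}\frac{\mu_t}{\gamma}\Big(\frac{x}{x-\mu_s+\mu_t}\Big)^2 .$$
Thus the $i$-th score of $A_s$ at $\gamma$ is within a constant factor of $\sum_t(\mu_t/\gamma)\|F_te_i\|^2$, where $F_t=A_sA_t^{-1}$.

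Applying $F_t$ to $O(\ell)$ standard Gaussian vectors estimates all its row norms within a factor of two, except with probability $e^{-10\ell}$. These norms are at least $4^{-\ell}$, so solves of accuracy $2^{-O(\ell)}$ suffice. Rescaling and taking running minima over $j$ gives valid estimates $\tilde\tau_{ij}$. The total number of solves is polylogarithmic, and a union bound completes the proof. ∎

The order of entry evaluations depends only on the sampled sets. The method is therefore scheduled, with $O(\ell)$ revisions.

## B Proof of Theorem 4.2

**Hard distribution.** Fix a small absolute constant $\delta_0$. By the choice of $c$, we may assume that $n$ is large and that both $b$ and the number of queries are at most $\delta_0n$.

Let $y=e_1$ and $A=XX^\top$, where $X$ is an $n\times\nu$ standard Gaussian matrix, $\nu=n+h-1$ and $1\le h\le\delta_0n$. On the positive definite cone, $A$ has density proportional to $(\det A)^{h/2-1}e^{-\operatorname{Tr}A/2}$.

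For a $p\times q$ standard Gaussian matrix with $p\le q$, all singular values lie in $\sqrt q\pm(\sqrt p+t)$ except with probability $2e^{-t^2/2}$ [DS01]. By a union bound, the event
$$\mathcal G=\{\|A\|\le9n,\ \text{ and }A_{SS}\succeq(n/4)I\text{ for all }|S|\le\delta_0n\}$$
has probability $1-e^{-\Omega(n)}$.

The smallest singular value of $X$ is below $t(\sqrt\nu-\sqrt{n-1})$ with probability at most $(Ct)^h+e^{-\Omega(n)}$ [RV09]. Hence $A\succeq(c_1h^2/n)I$ with probability at least $0.99$, for an absolute constant $c_1$. Choose $h=\lceil3n/\sqrt{c_1\kappa}\rceil$. The assumed range of $\kappa$ gives $h\le Cn/\sqrt\kappa\le\delta_0n$. With probability at least $0.98$, a fixed multiple of $A$ lies between $I$ and $\kappa I$.

Stop the method if it exceeds its budgets, and fix its random bits. We obtain a deterministic method that succeeds with probability at least $0.45$ over $A$.

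**The posterior.** Every vector query has an associated vector $x\in\mathbb R^n$, padded with zeros if necessary. For a product it is the multiplied vector, and for a solve it is the answer. We strengthen the oracle so that it also reveals all of $Ax$.

Let $U$ be the span of these vectors so far. Let $A'$ be the Schur complement on $U^\perp$, defined by $e^\top A'e=\min_{u\in U}\|e+u\|_A^2$. Then $A$ is a known matrix plus $A'$. The next two lemmas apply to any deterministic method, at any stopping time, provided it has made at most $3\delta_0n$ queries and its solves use blocks of size at most $\delta_0n$.

**Lemma B.1.** *Given the transcript, the law of $A'$ is the Wishart law of dimension $n-\dim U$ with $\nu'=\nu-\dim U$ degrees of freedom, reweighted by*
$$\Psi=\prod\det(A_{SS}+D).$$
*The product runs over a subset of the earlier solves that is determined by the transcript.*

*Proof.* Let $\mathcal A$ be the affine space of symmetric matrices with the observed action on $U$. We show by induction that the conditional density on $\mathcal A$ is proportional to $\Psi$ times the prior density. A product conditions on a known linear function of $A$, which preserves this form.

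For a solve, write $\mathbb R^S=U_0\oplus F$ orthogonally, where $U_0=U\cap\mathbb R^S$. All blocks of $M=A_{SS}+D$ except $M_{FF}$ are known. Eliminating $U_0$, the answer is equivalent to $x_F=B^{-1}w'$. Here $w'$ is known, and $B$ is $M_{FF}$ minus a known matrix. If $w'=0$, nothing is learned.

Otherwise, the map $A\mapsto x_F$ has affine fibers, and its differential is $\dot A\mapsto-B^{-1}\dot A_{FF}x_F$. Since $F\cap U=\{0\}$, every symmetric form on $F$ extends to a form with $U$ in its kernel. So $\dot A\mapsto\dot A_{FF}x_F$ is onto $F$, and the normal Jacobian equals $(\det B)^{-1}$ times a function of $x_F$ alone.

By the coarea formula, conditioning on the answer multiplies the density on the fiber by $\det B$, which is a known multiple of $\det M$. Revealing $Ax$ afterward is again a linear conditioning. This completes the induction.

Finally, on $\mathcal A$ we have $\det A\propto\det A'$, and $\operatorname{Tr}A-\operatorname{Tr}A'$ is constant. ∎

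**Lemma B.2.** *Conditionally on the transcript, the following hold.*

*(i) For a fixed subspace $E\subseteq U^\perp$ with $\dim E\le2\delta_0n$,*
$$\mathbb P\big(\mathcal G\text{ holds, and }u^\top A'u<n/400\text{ for some unit }u\in E\big)\le e^{-n/3}.$$

*(ii) For a fixed unit vector $r\in U^\perp$, put $\xi=1/(r^\top A'^{-1}r)$. Then, for $0\le s\le n/8$,*
$$\mathbb P(\mathcal G\text{ holds, and }\xi\ge4h+s)\le e^{-s/4}.$$

*Proof.* (i) Fix a unit $u\in E$. The Bartlett decomposition writes $A'=A''+(\chi u+g)(\chi u+g)^\top$, where $\chi^2=u^\top A'u$. Under the Wishart law, $\chi$ is independent of $(g,A'')$ and has density proportional to $\chi^{\nu'-1}e^{-\chi^2/2}$. Given $(g,A'')$, each determinant in $\Psi$ is quadratic in $\chi$. So $\Psi$ is a nonnegative polynomial in $\chi$ of degree $d\le6\delta_0n$.

For every complex $z$,
$$\sup_{t\in[0,1]}|t-z|\le C\exp\Big(2\int_{1/2}^1\log|t-z|\,dt\Big).$$
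Factor $\Psi$ and apply Jensen's inequality. This shows that the supremum of $\Psi$ on $[0,\sqrt n]$ is at most $C^d$ times its average on $[\sqrt n/2,\sqrt n]$. Comparing this interval with $[0,\sqrt n/10]$, and using $\nu'-1\ge0.9n$, we get
$$\mathbb P(\chi\le\sqrt n/10)\le C^d\,5^{-0.9n}e^{n/2}\le e^{-n/2}$$
for small $\delta_0$.

Take a union bound over a $1/100$-net of the unit sphere of $E$, of size at most $201^{2\delta_0n}$. On $\mathcal G$, the map $u\mapsto(u^\top A'u)^{1/2}$ is $3\sqrt n$-Lipschitz. It is then at least $0.07\sqrt n$ on the whole sphere, which proves (i).

(ii) Under the Wishart law, $\xi\sim\chi^2_h$ is independent of $A'-\xi rr^\top$. Condition on the latter. The posterior density of $\xi$ is $p(\xi)\propto\xi^{h/2-1}e^{-\xi/2}\Psi(\xi)$.

Suppose that $\mathcal G$ holds at a value $\xi\ge4h+s$. Throughout $[\xi-s,\xi]$, every block in $\Psi$ satisfies $A_{SS}\succeq(n/8)I$. On that interval,
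$$(\log p)'\le\frac18-\frac12+\sum r_S^\top(A_{SS}+D)^{-1}r_S\le-\frac38+24\delta_0\le-\frac14 .$$
Hence $p(\xi)\le e^{-s/4}p(\xi-s)$. Integrating over all such $\xi$ proves (ii). ∎

**One step of progress.** Let $\mathcal E(U)=\min_{x\in U}\|x-x_*\|_A^2$, and let $r\in U^\perp$ be the residual of the minimizer. Then $\mathcal E(U)=r^\top A'^{-1}r$. Let $\xi(U)$ be the variable of Lemma B.2(ii) for $r/\|r\|$, or zero if $r=0$. Thus $\|r\|^2=\xi(U)\mathcal E(U)$.

For a subspace $F$, let $E$ be its projection onto $U^\perp$. Then
$$\mathcal E(U)-\mathcal E(U+F)=\max_{e\in E}\,(2r^\top e-e^\top A'e).$$
If the quadratic form of $A'$ is at least $n/400$ on unit vectors of $E$, it follows that
$$\mathcal E(U+F)\ge(1-400\,\xi(U)/n)\,\mathcal E(U).\tag{4}$$

*Proof of Theorem 4.2.* Group consecutive iterations greedily into rounds that use at most $2\delta_0n$ distinct columns. Every round except the last uses more than $\delta_0n$. If the column cost is at most $P$, there are at most $R=1+\lfloor P/(\delta_0n)\rfloor$ rounds. The query budget also limits the number of rounds to $n$.

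Fix a round. Let $U$ be the span at its start and $S$ the union of its blocks. Let $Y$ be the span of its query vectors, together with the output $\hat x$ if this is the last round. We apply (4) twice.

First take $F=\mathbb R^S$. The set $S$ is chosen adaptively, but there are only $e^{O(\delta_0\log(1/\delta_0))n}$ possibilities. By Lemma B.2(i), the probability that $\mathcal G$ holds and (4) fails for one of them is at most $e^{-n/4}$.

Next consider an auxiliary method. It follows the original until this round begins. During the round, it reads each newly used column by a product with a basis vector, and computes the original answers itself. At the end of the round it has made at most $3\delta_0n$ queries, its span is $U+\mathbb R^S$, and its transcript determines $Y$. Lemma B.2 applies to it and gives (4) for the step from $U+\mathbb R^S$ to $U+\mathbb R^S+Y$.

This last space contains the true span at the end of the round, so the inequalities can be chained across rounds. Let $\xi_1,\dots,\xi_{2R}$ be the variables that occur, padded with zeros.

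By Lemma B.2(ii), outside an event of probability $ne^{-\Omega(n)}$, all of them are at most $n/800$. The same lemma gives $\mathbb E[\min\{\xi_i,n/8\}\mathbf 1_{\mathcal G}]\le4h+4\le8h$. By Markov's inequality, with probability at least $0.85$,
$$\|\hat x-x_*\|_A^2\ge\exp\Big(-\frac{800}{n}\sum_i\xi_i\Big)\|x_*\|_A^2\ge e^{-CRh/n}\|x_*\|_A^2 .$$

This event intersects the success event, so $R\ge C^{-1}\sqrt\kappa\log(1/\epsilon)$. For large $\kappa_0$ the right side is at least $2$. Hence $P\ge\delta_0nR/2$, as required. ∎

## C Proof of Theorem 4.4

**Hard distribution.** Put $\eta=\sqrt{10/\kappa}$, $m=1-\eta$ and $v=2/(n+1)$. The hypotheses imply
$$L\le cn^2\eta^{10},\qquad n\ge\eta^{-10}/c .$$
Constants $C$ in this appendix do not depend on $c$.

Let $W$ be a centered Gaussian symmetric matrix whose coordinates in a Frobenius-orthonormal basis are independent with variance $v$. For every such basis,
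$$v\sum_QQ^2=\mathbb EW^2=I.\tag{5}$$
Let $A=(1+m^2)I-mW$, and let $y$ be a fixed unit vector.

The standard bound $\mathbb P(\|W\|\ge2+t)\le2e^{-nt^2/4}$ [DS01] shows that $\mathcal G=\{\|W\|<2+\eta^2/2\}$ fails with probability at most $2e^{-n^{3/5}/16}$. On $\mathcal G$ we have $(\eta^2/2)I\preceq A\preceq5I$, so a fixed multiple of $A$ is admissible. As before, we may assume that the method is deterministic, always respects its budgets of $L$ measurements and $R\ge1$ rounds, and succeeds with probability at least $0.45$.

Choose a smooth, nondecreasing, 1-Lipschitz function $\varphi\ge\eta^2/4$ with $\varphi(t)=t$ for $t\ge\eta^2/2$. Put
$$f(w)=1/\varphi(1+m^2-mw),\qquad F=f(W),\qquad x=Fy .$$
The map $W\mapsto F$ is $\Lambda$-Lipschitz in the Frobenius norm, with $\Lambda=16\eta^{-4}$, and $v\Lambda^2\le1$. On $\mathcal G$ we have $x=x_*$, and the derivative of $F$ in direction $Q$ is $\partial_QF=mFQF$.

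On $[-2,2]$ we have $f(w)=\sum_km^kU_k(w/2)$, where the Chebyshev polynomials $U_k(w/2)$ are orthonormal for the semicircle law. The expected spectral distribution of $W$ is within $Cn^{-1/2}$ of that law in Kolmogorov distance [BS10, Chapter 8]. Since $f$ is monotone and $0<f\le4\eta^{-2}$, orthogonal invariance gives
$$\mathbb EF=\big(1+O(\eta^{-2}n^{-1/2})\big)I,\qquad \mathbb E\|x\|^2=\frac1{1-m^2}+O(\eta^{-4}n^{-1/2}).\tag{6}$$
For small $\eta$, Gaussian concentration then yields
$$(\mathbb E\|x\|^4)^{1/2}\le C/\eta,\qquad\mathbb P\big(\|x\|^2\ge1/(4\eta)\big)\ge0.99.\tag{7}$$

**Continuous time.** Discard redundant measurements and orthonormalize the rest. This gives matrices $Q_1,\dots,Q_L$, padded with zeros, each determined by the earlier answers. Put $Q_t=Q_j$ for $t\in(j-1,j]$. For a Brownian motion $B$ with filtration $\mathcal F_t$, define
$$H_t=\sqrt v\int_0^tQ_s\,dB_s,\qquad G_t=v\int_0^tQ_s^2\,ds .$$
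By (5), $G_t\preceq I$.

We realize the $j$-th answer as $\langle Q_j,W\rangle=\sqrt v(B_j-B_{j-1})$, and set $W=H_L+\tilde W-\Pi\tilde W$. Here $\tilde W$ is an independent Gaussian matrix with the same law, and $\Pi$ projects onto the span of the $Q_j$. Gaussian conditioning shows that this gives the correct joint law.

For a square-integrable vector martingale $z$ and stopping times $\sigma\le\tau\le L$, the Itô isometry and conditional Jensen's inequality give
$$\mathbb E\Big\|\int_\sigma^\tau dH_t\,z_t\Big\|^2=v\,\mathbb E\int_\sigma^\tau\|Q_tz_t\|^2dt\le\mathbb E\,z_\tau^\top(G_\tau-G_\sigma)z_\tau .\tag{8}$$
From now on, let $z$ solve the linear equation $z_t=y+m\int_0^tdH_s\,z_s$. Its coefficients are bounded, so all its moments are finite. Applying (8) with $\sigma=0$ gives the energy inequality
$$\mathbb E\,z_\tau^\top(I-G_\tau)z_\tau\le1\qquad\text{for every stopping time }\tau\le L.\tag{9}$$

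The first lemma shows that $z$ tracks the posterior mean $\bar x_t=\mathbb E[x\mid\mathcal F_t]$.

**Lemma C.1.** $\mathbb E\|\bar x_L-z_L\|^2\le Cc/\eta$.

*Proof.* For $t\in(j-1,j)$, $\bar x_t$ is a heat-kernel average in the coordinate $\langle Q_j,W\rangle$. By Itô's formula,
$$d\bar x_t=m\,dH_t\,\bar x_t+\sqrt v\,g_t\,dB_t,\qquad g_t=\mathbb E[(\partial_{Q_t}F)y-mQ_tx\mid\mathcal F_t].$$
On $\mathcal G$, the vector inside this expectation is $m(F-I)Q_tx$. Off $\mathcal G$, the two differ by at most $C\Lambda$.

Write $\mathbb E_L$ for expectation given $\mathcal F_L$. Jensen's inequality, followed by Bessel's inequality for the $Q_j$, gives
$$\begin{aligned}\mathbb E\int_0^L\|g_t\|^2dt&\le2\,\mathbb E\sum_j\|\mathbb E_L[(F-I)Q_jx]\|^2+CL\Lambda^2\,\mathbb P(\mathcal G^c)\\&\le2\,\mathbb E\sum_{k=1}^n\|\mathbb E_L[(F-I)x_k]\|_F^2+CvL\Lambda^2 .\end{aligned}$$

Let $\bar F=\mathbb E_LF$. Given $\mathcal F_L$, the matrix $W$ is Gaussian with covariance at most $v$ times the identity. By the Poincaré inequality, $\langle X,F\rangle$ has conditional variance at most $v\Lambda^2\le1$ whenever $\|X\|_F=1$. Hence $\|\mathbb E_L[(F-\bar F)x_k]\|_F^2\le\mathbb E_Lx_k^2$, and
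$$\sum_k\|\mathbb E_L[(F-I)x_k]\|_F^2\le2\|\bar F-I\|_F^2\|\bar x_L\|^2+2\,\mathbb E_L\|x\|^2 .$$

Now compare $W$ with $\tilde W$, which is independent of $\mathcal F_L$. Their difference is $H_L-\Pi\tilde W$, so (6) gives
$$\|\bar F-I\|_F\le\Lambda\big(\|H_L\|_F+\sqrt{vL}\big)+C\eta^{-2}.$$
The variable $\|H_L\|_F^2/v$ is at most a $\chi^2_L$ variable, and $vL\ge1$. By Cauchy–Schwarz and (7),
$$v\,\mathbb E\int_0^L\|g_t\|^2dt\le Cv^2L\Lambda^2/\eta\le Cc\,\eta .$$

The difference $p=\bar x-z$ satisfies $p_L=p_0+m\int dH\,p+\sqrt v\int g\,dB$. By (6), $\|p_0\|^2\le Cc\eta$. By (8) and $G_L\preceq I$,
$$\|p_L\|_{L^2}\le m\|p_L\|_{L^2}+\sqrt{Cc\eta}.$$
Since $1-m=\eta$, the lemma follows. ∎

The second lemma bounds the growth of $z$. It uses no restriction on $L$.

**Lemma C.2.** $\mathbb P(\|z_L\|^2>3300R)\le0.03$.

*Proof.* Put $\varrho=40$ and divide time into stages. A stage that starts at $\sigma$ ends at the first time $\tau$ at which either the current round ends or $d_t=z_t-z_\sigma$ has norm $\varrho$. Stages after the last round are empty. We claim that every stage satisfies
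$$\|d_\tau\|_{L^2}\le4.\tag{10}$$

Let $\Gamma=G_\tau-G_\sigma$, so that $\Gamma\preceq I-G_\sigma$. Let $w_t=\int_\sigma^tdH_s\,d_s$. Then
$$z_\tau=z_\sigma+m(H_\tau-H_\sigma)z_\sigma+mw_\tau .$$
By the Itô isometry and (9), $\mathbb E\|(H_\tau-H_\sigma)z_\sigma\|^2=\mathbb Ez_\sigma^\top\Gamma z_\sigma\le1$. Thus (8) gives
$$\|d_\tau\|_{L^2}\le\|\Gamma^{1/2}z_\tau\|_{L^2}\le2+\|\Gamma^{1/2}w_\tau\|_{L^2}.\tag{11}$$

*The available directions.* Let $\mathcal Q$ be the span of the measurements made before the current round. For each listed subspace $\mathcal C$, let $\Gamma_{\mathcal C}=v\sum Q^2$, summed over an orthonormal basis of $(\mathcal Q+\mathcal C)\cap\mathcal Q^\perp$. These matrices do not depend on the choice of basis and are $\mathcal F_\sigma$-measurable. They satisfy $0\preceq\Gamma_{\mathcal C}\preceq I$ and $\operatorname{Tr}\Gamma_{\mathcal C}\le2\delta n$. By the definition of a round, $\Gamma\preceq\Gamma_{\mathcal C}$ for some listed $\mathcal C$.

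*The spread of $w$.* The quadratic covariation of $w$ is $\Sigma_t=v\int_\sigma^tQ_sd_sd_s^\top Q_s\,ds$. For a fixed vector $a$, Jensen's and Bessel's inequalities give, on $\{\sigma\le t\le\tau\}$,
$$\mathbb E[a^\top(\Sigma_\tau-\Sigma_t)a\mid\mathcal F_t]\le v\,\mathbb E\Big[\sum_j\langle Q_j,ad_\tau^\top\rangle^2\,\Big|\,\mathcal F_t\Big]\le v\varrho^2\|a\|^2 .$$
In particular, $\mathbb E\operatorname{Tr}\Sigma_\tau\le2\varrho^2$. Both integrals below equal $\frac12\operatorname{Tr}\Sigma_\tau^2$, so
$$\mathbb E\int_\sigma^\tau\operatorname{Tr}(\Sigma_t\,d\Sigma_t)=\mathbb E\int_\sigma^\tau\operatorname{Tr}\big((\Sigma_\tau-\Sigma_t)\,d\Sigma_t\big)\le2v\varrho^4 .$$

Put $\omega=v\varrho^2/\sqrt\delta$ and $w'=\int_\sigma^\tau(I+\Sigma_t/\omega)^{-1}dw_t$. Since $s^2/(\omega+s)^2\le s/(4\omega)$ for $s\ge0$,
$$\mathbb E\|w_\tau-w'\|^2\le\frac{2v\varrho^4}{4\omega}=\frac{\sqrt\delta\,\varrho^2}{2}.\tag{12}$$

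The quadratic covariation of $w'$ is $\omega\big(I-(I+\Sigma_\tau/\omega)^{-1}\big)\preceq\omega I$. Hence $\mathbb E[e^{a^\top w'}\mid\mathcal F_\sigma]\le e^{\omega\|a\|^2/2}$ for all $a$. Averaging over $a\sim N(0,\Gamma_{\mathcal C}/(2\omega))$ gives
$$\mathbb E\big[e^{w'^\top\Gamma_{\mathcal C}w'/(4\omega)}\,\big|\,\mathcal F_\sigma\big]\le\det(I-\Gamma_{\mathcal C}/2)^{-1/2}\le e^{\delta n}.$$
Summing over the list and applying Jensen's inequality, we obtain
$$\mathbb E\max_{\mathcal C}w'^\top\Gamma_{\mathcal C}w'\le8\omega\delta n\le16\sqrt\delta\,\varrho^2.\tag{13}$$
By (12) and (13), $\|\Gamma^{1/2}w_\tau\|_{L^2}\le5\delta^{1/4}\varrho=2$. With (11), this proves (10).

*Counting stages.* By (10), a stage reaches radius $\varrho$ with probability at most $1/100$. If the method has not finished after $2R$ stages, then more than $R$ of them reached that radius. By Markov's inequality, this has probability at most $1/50$.

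Martingale increments are orthogonal, so $\mathbb E\|z\|^2\le1+32R\le33R$ at the end of stage $2R$. A second use of Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.4.* By the two lemmas, $\|\bar x_L\|^2\le C(R+c/\eta)$ with probability at least $0.96$.

Let $u$ be the unit vector along $\hat x$, chosen arbitrarily if $\hat x=0$. It is $\mathcal F_L$-measurable, so $u^\top x$ has conditional variance at most $v\Lambda^2\le1$. Thus $|u^\top x|\le\|\bar x_L\|+10$ with probability at least $0.99$.

On $\mathcal G$, success implies $(u^\top x)^2\ge\frac34\|x\|^2$. All these events, together with the event in (7), hold simultaneously with positive probability. Therefore
$$\frac{3}{16\eta}\le C\Big(R+\frac c\eta\Big).$$
For small $c$, this gives $R\ge c\sqrt\kappa$.

For (a), choose $\delta'\le\delta/2$ so small that there are at most $e^{\delta n}$ sets $S$ with $|S|\le2\delta'n$. For each such $S$, list the space of symmetric matrices supported on the rows and columns in $S$. If $b\le\delta'n$, greedy grouping turns a run of column cost $P$ into at most $1+P/(\delta'n)$ rounds.

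For (b), begin a round by taking the longest run of planned batches with at most $\delta n^2$ entries in total. List the single subspace that these entries span, and end the round early if the plan is revised. A run with $P$ evaluations then has at most $1+c'\sqrt\kappa+2P/(\delta n^2)$ rounds.

Both claims follow for small $c'$ and large $\kappa_0$. ∎

## D Proofs of the corollaries

**Corollary 4.3.** For $k>Cb$, apply Theorem 4.2 in dimension $k$ with $\kappa=\min\{s_k,k^2\}$. Pad the matrix with an identity block and the right side with zeros. The padded matrix belongs to the class, and a query to it can be simulated by one query to the $k\times k$ block. Each query accounts for at most $b$ columns, so
$$T\ge c\,k\min\{1,\sqrt{s_k}/b\}.\tag{14}$$
Dividing by $k$ and summing gives the lower bound.

For the upper bound, let $k_0$ be the number of indices with $s_k>b^2$. If $k_0\le b'$, Theorem 4.1 gives $\widetilde O(\Phi(b'))$.

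Otherwise, stop the recursion at the first level of size at most $\lceil C_0\ell^3\rceil k_0$. Read that level one column at a time, and split the other products into blocks of size $b$. By Appendix A, this takes $\widetilde O(k_0+\Phi(k_0))=\widetilde O(\Phi(b'/2))$ queries. The upper bound does not use $s_n\ge\kappa_0$. ∎

**Embedding into $\mathcal K_\beta$.** Let $N\le n$, and let $A_0$ be $N\times N$ with $I\preceq A_0\preceq(N^{-2\beta}/\lambda)I$. Let the columns of $P\in\mathbb R^{n\times N}$ be normalized indicators of disjoint groups of size $\lfloor n/N\rfloor$. Put
$$K=n\lambda\,P(A_0-I)P^\top .$$
This matrix has rank at most $N$, norm at most $nN^{-2\beta}$, and diagonal entries at most $2N^{1-2\beta}\le2$. So $K\in\mathcal K_\beta$.

For $y=n\lambda Py_0$, the solution is $PA_0^{-1}y_0$. Passing from $\hat x$ to $P^\top\hat x$ does not increase the relative error in either of our norms.

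A block $S$ meets a set $S'$ of at most $|S|$ groups. Products and measurements on $S$ reduce directly to the same queries on the columns $S'$ of $A_0$. Each entry of $K$ depends on at most one entry of $A_0$.

After scaling, a solve has the form $(E+P_0((A_0)_{S'S'}-I)P_0^\top)x=w$. Here $E\succeq I$ is diagonal and $P_0$ is the $S\times S'$ submatrix of $P$. The matrix $E'=(P_0^\top E^{-1}P_0)^{-1}$ is diagonal and at least $I$. The vector $\zeta=P_0^\top x$ satisfies
$$\big((A_0)_{S'S'}+E'-I\big)\zeta=E'P_0^\top E^{-1}w .$$
One solve on $A_0$ gives $\zeta$. The same equation then gives $((A_0)_{S'S'}-I)\zeta$, and hence $x$. So both lower bounds transfer from dimension $N$ to $\mathcal K_\beta$.

**Corollary 4.5.** For the upper bound, use the upper half of Corollary 4.3 with $s_k=1+k^{-2\beta}/\lambda$ and evaluate the sum.

For the lower bound, the embedding and the argument for (14) show that
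$$cN\min\{1,\;N^{-\beta}/(b\sqrt\lambda)\}$$
queries are necessary whenever $Cb\le N\le n$ and $N^{-2\beta}/\lambda\ge\kappa_0$. If $\beta<1$, take $N=n$. If $\beta\ge1$, take $N=\min\{n,\lceil C\max\{b,(b^2\lambda)^{-1/(2\beta)}\}\rceil\}$. The hypothesis $T_\beta\ge C_\beta n/b$ ensures that $N^{-2\beta}/\lambda\ge\kappa_0$, and the resulting bound is $\Omega(T_\beta)$. ∎

**Corollary 4.6.** With $\mu=n\lambda$, we have $\sqrt{\sigma_k(A)/\mu}\le2(n/k)^\beta$. Run the method of Theorem 4.1 to inverse polynomial accuracy.

If $\beta\le1$, take $b$ polylogarithmic. Then $V_0=\widetilde O(n)$, which bounds both the columns and the measurements. If $\beta\le2$, take $b=\lceil n^{2/3}\rceil$ and evaluate at most one row per batch. Then $V_1=\widetilde O(n^2)$ and $V_0+b^2=\widetilde O(n^{4/3})$.

For the lower bounds, put $a=\theta/(3+10\beta)$, $N=\lfloor n^{1-a}\rfloor$ and $\kappa=n^{2\beta a}\le N^{-2\beta}/\lambda$. For large $n$ we have $N\le n^{2-\theta}\le cN^2/\kappa^5$. The conditions on blocks, batches and revisions also hold in dimension $N$. Theorem 4.4 and the embedding give
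$$\Omega(N\sqrt\kappa)=\Omega\big(n^{1+a(\beta-1)}\big)\ \text{columns},\qquad \Omega(N^2\sqrt\kappa)=\Omega\big(n^{2+a(\beta-2)}\big)\ \text{evaluations},$$
which prove (a) and (b) respectively. ∎
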